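# Federated Learning with Dynamic Regularization Has a Participation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed points of FedDyn minimize the global loss however often each device takes part, but its convergence theory assumes uniform sampling. We ask how rarely a device may take part before the unmodified method fails. Suppose that $P$ of $m$ devices are active per round, with unknown and unequal probabilities. Let $\tau$ be the longest mean waiting time of a device, and put $\tau_0=m/P+1/2$. For weakly dependent devices we find a threshold at $\tau=(2-\Theta(1/P))\tau_0$. Below it, FedDyn converges almost surely on convex problems, smooth or not, for every regularization weight, and it keeps the accelerated linear rate of uniform sampling. Above it, a single device can cause exponential divergence in mean square, and a bounded number can cause almost sure divergence when $P$ is large. For $P=1$ the threshold is exactly $m+1/2$. Well beyond the threshold, the weight needed for $L$ smooth losses is $\Theta(L\tau/m)$. Changing one constant at the server restores accelerated convergence under every participation law with known bound on $\tau$.

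## 1 Introduction

Acar et al. (2021) introduced FedDyn to reconcile local and global minimization in federated learning (FL). Each device adds a linear term and a quadratic penalty of weight $\alpha$ to its loss. The server averages the models of the active devices and subtracts a running correction. If the models converge, their limit is stationary for the global loss. This argument does not use the frequency with which devices take part, which makes the method attractive when links differ in quality. The convergence theorem, however, assumes uniform sampling and, for convex $L$ smooth losses, $\alpha\ge 25L$.

*A Hidden Assumption.* The server update contains the ratio $m/P$, which is the mean waiting time of a device under uniform sampling. While a device is absent, its last gradient keeps moving the server model. If it is absent for longer than the update anticipates, the model overshoots. We determine how much of this mismatch FedDyn can absorb.

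*A Participation Threshold.* Averaging over the active devices damps the overshoot. With one device per round there is no averaging, and a mean delay of just over half a round can destabilize the method. With many devices per round, each may be almost twice as rare as under uniform sampling, and no rarer.

**Contributions.**

- We locate the threshold for convergence on all convex losses and for all $\alpha>0$. It is exact for $P=1$ and for worst-case dependence among devices. For weakly dependent devices it is sharp up to a factor $1+O(1/P)$.
- Below the threshold, we prove that $\tilde O\big(m/P+\sqrt{mL/(P\mu)}\big)$ rounds suffice for $\mu$ strongly convex losses, without knowledge of the participation probabilities.
- Beyond it, we find the order of the necessary regularization, construct almost surely divergent quadratic problems, and give a one-constant remedy.

**Related Work.** Written in terms of the active device average, FedDyn is minibatch Point-SAGA with step $1/\alpha$ (Defazio, 2016; Condat & Richtárik, 2024). For uniform sampling, those works prove linear convergence for every step and the accelerated rate above. We claim no novelty for that case. Condat et al. (2025) treat arbitrary sampling and general convex functions with SMPM, in which each device's penalty is proportional to its participation probability. The probabilities must therefore be known. Dai et al. (2026) extend FedDyn to composite problems and inexact solves, and leave more general participation to future work.

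FedDyn can also be read as stochastic PDHG (Chambolle et al., 2018; Alacaoglu et al., 2022), with the extrapolation weight $1/p_k$ of a device active with probability $p_k$ replaced by $m/P$. Rare devices are thus under-extrapolated. Reduced extrapolation has been analyzed for deterministic PDHG (Banert et al., 2023; Upadhyaya, 2026). Biased weights have been analyzed for explicit gradient methods with uniform sampling (Morin & Giselsson, 2019).

Other methods are designed for unknown participation (Gu et al., 2021; Wang & Ji, 2024; Ying et al., 2025). Their analyses use smoothness and restricted steps. Randomized splitting methods that aggregate the stored variables of all devices also tolerate unequal probabilities (Combettes & Pesquet, 2015; Tran-Dinh et al., 2021). None of these results covers the server update of FedDyn.

Varno et al. (2022) and Sun et al. (2024) report instability of FedDyn and related methods on neural networks and attribute it to stale states. Our results concern exact solves of convex problems, where a low but uniform participation rate turns out to be harmless.

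## 2 Method

The goal is to minimize $\ell(\theta)=\frac1m\sum_{k\in[m]}L_k(\theta)$ over $\mathbb R^d$. Each $L_k$ is proper, closed, convex and bounded below. A *solution* is a tuple $(\theta_*,g_1^*,\dots,g_m^*)$ with $g_k^*\in\partial L_k(\theta_*)$ and $\sum_kg_k^*=0$. We assume that one exists and write $\ell_*=\ell(\theta_*)$.

**Algorithm 1.** Start from $\theta^0$, with $g_k^0=0$ and $h^0=0$. In round $t$, each device $k$ in the active set $\mathcal P_t$ computes

$$\theta_k^t=\arg\min_\theta\ L_k(\theta)-\langle g_k^{t-1},\theta\rangle+\tfrac\alpha2\|\theta-\theta^{t-1}\|^2,\qquad g_k^t=g_k^{t-1}-\alpha(\theta_k^t-\theta^{t-1}).$$

The other devices keep their $g_k$. The server sets

$$h^t=h^{t-1}-\frac\alpha M\sum_{k\in\mathcal P_t}(\theta_k^t-\theta^{t-1}),\qquad \theta^t=\frac1P\sum_{k\in\mathcal P_t}\theta_k^t-\frac1\alpha h^t .$$

**FedDyn is the case $M=m$.** We allow any $M\ge m$, since this gives the remedy in Corollary 2.

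**Participation.** The sets $\mathcal P_t$ are i.i.d. and have size $P$. Device $k$ is active with probability $p_k>0$. Put

$$\tau=\max_k\frac1{p_k},\qquad \tau_0=\frac MP+\frac12,\qquad \tau_c=\Big(2-\frac1P\Big)\tau_0 .$$

We measure dependence within a round by a number $\varepsilon\in[0,1]$ such that

$$\operatorname{Var}\Big(\sum_{k\in\mathcal P_t}a_k\Big)\le\varepsilon P\sum_kp_ka_k^2\qquad\text{for all }a\in\mathbb R^m. \tag{1}$$

By Cauchy–Schwarz, $\varepsilon=1$ is always valid. We call the law *weakly dependent* if $\varepsilon=1/P$ is valid.

A law is weakly dependent whenever $E\prod_{k\in\mathcal P_t}z_k$ is log-concave for $z>0$. Indeed, the Hessian of its logarithm at $z=\mathbf 1$ is the covariance matrix of the participation indicators minus $\operatorname{diag}(p)$. Since elementary symmetric polynomials are log-concave (Marcus & Lopes, 1957), this covers uniform sampling, stratified sampling, and independent links of arbitrary quality conditioned on $P$ of them being active.

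*Intuitive Justification.* Let $P=1$ and $M=m$. Suppose that the rarest device enforces $\theta=0$ and that all other losses vanish. If the device returns after $T$ rounds, the server model has drifted to $-Th/\alpha$, and the visit multiplies $h$ by $1-T/m$. Since $T$ is geometric with mean $\tau$,

$$E\Big(1-\frac Tm\Big)^2=1+\frac{2\tau}{m^2}\Big(\tau-m-\frac12\Big).$$

This gives the threshold $\tau_0$. For larger $P$, averaging raises the threshold of this example to $\tau_c$. The main work is to show that no system of convex losses is much worse.

### 2.1 Convergence Analysis

Below, $C$ denotes an absolute constant, and

$$\Psi_0=\alpha\|\theta^0-\theta_*\|^2+\frac1P\sum_k\Big(\frac{\|g_k^*\|^2}{\alpha}+L_k(\theta_*)-\inf L_k\Big).$$

**Theorem 1.** *Suppose that*

$$\eta:=1+\frac{1-\varepsilon}{1+9\varepsilon}-\frac\tau{\tau_0}>0 .$$

*Then the following hold for every $\alpha>0$.*

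- *For convex losses, $(\theta^t,g_1^t,\dots,g_m^t)$ converges almost surely to a solution, and $\sup_tE\|\theta^t\|^2<\infty$.*
- *For convex and $L$ smooth losses,*
$$E\Big[\ell\Big(\frac1T\sum_{t=0}^{T-1}\theta^t\Big)-\ell_*\Big]\le\frac{C}{\eta T}\,\frac Mm\Big(1+\frac L\alpha\Big)\Psi_0 .$$
- *For $\mu$ strongly convex and $L$ smooth losses,*
$$E\|\theta^T-\theta_*\|^2\le\mathcal T e^{-T/\mathcal T}\,\frac{\Psi_0}\alpha,\qquad \mathcal T=\frac C\eta\Big(\frac{M\alpha}{m\mu}+\frac MP\Big(1+\frac L\alpha\Big)\Big).$$

For weakly dependent laws the hypothesis reads $\tau<\big(2-\frac{10}{P+9}\big)\tau_0$. With $M=m$ and $\alpha=\sqrt{\mu Lm/P}$, we get $\eta\mathcal T=O\big(m/P+\sqrt{mL/(P\mu)}\big)$. For a fixed margin $\eta$, this is the rate that Condat & Richtárik (2024) obtain under uniform sampling.

The next theorem describes the other side of the threshold.

**Theorem 2.** *Fix any participation law.*

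*(a) If the losses are convex and $L$ smooth and $\alpha\ge4\varepsilon PL\tau/M$, then the first conclusion of Theorem 1 holds.*

*(b) Suppose that $\tau>\tau_c$ and $0<\alpha\le L(\tau-\tau_c)/(2M)$. On $\mathbb R$, give a rarest device the loss $L\theta^2/2$ and all other devices the zero loss. Then $\limsup_t(E|\theta^t|^2)^{1/t}>1$ for every $\theta^0\ne0$.*

Let $\alpha_c$ be the least weight above which the first conclusion of Theorem 1 holds for all convex $L$ smooth losses. For FedDyn under a weakly dependent law, the two theorems give

$$\alpha_c=0\ \text{ if }\ \tau<\Big(2-\frac{10}{P+9}\Big)\tau_0,\qquad\quad \frac{L(\tau-\tau_c)}{2m}\le\alpha_c\le\frac{4L\tau}m\ \text{ if }\ \tau>\Big(2-\frac1P\Big)\tau_0 .$$

In particular, $\alpha_c=\Theta(L\tau/m)$ when $\tau\ge2\tau_c$.

A second moment can grow because of rare runs alone. The constant $2$ is nevertheless sharp for almost sure convergence as well.

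**Theorem 3.** *For every $r>2$ there are $n$ and $P_0$ with the following property. Let $P\ge P_0$, and take any weakly dependent law in which $n$ devices have $1/p_k=r\tau_0$. Then there are convex quadratic losses on $\mathbb R^n$, with $\ell$ strongly convex, such that for all sufficiently small $\alpha$ and all $\theta^0\ne\theta_*$,*

$$\limsup_t\|\theta^t-\theta_*\|^{1/t}>1\quad\text{almost surely.}$$

The proofs are in Appendix A.

**Corollary 1 (exact cases).** *Let $M=m$. If $\tau<m/P+1/2$, FedDyn converges for every $\alpha>0$, whatever the dependence among devices. If $\tau>m/P+1/2$, it can diverge in mean square under every law that selects one of $m/P$ fixed disjoint blocks. For $P=1$, every law is of this form.*

*Proof.* The first claim is Theorem 1 with $\varepsilon=1$. For the second, give each device in a rarest block the loss $L\theta^2/2$ and the others the zero loss. The recursion is that of Theorem 2(b) with $(P,M)$ replaced by $(1,m/P)$. ∎

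**Corollary 2 (remedy).** *Given any bound $\hat\tau\ge\tau$, set $M=2P\hat\tau$. Then Theorem 1 holds with $\eta\ge1/2$ under every law. With $\alpha=\sqrt{\mu Lm/P}$,*

$$\mathcal T=O\Big(\hat\tau\Big(1+\sqrt{\tfrac{PL}{m\mu}}\Big)\Big).$$

*Proof.* Since $\sum_kp_k=P$, we have $\tau\ge m/P$ and so $M\ge m$. Also $\tau/\tau_0\le1/2$. ∎

**Algorithm 1 vs. SMPM.** For common constants $\mu$ and $L$, optimizing the step in Theorem 3.1 of Condat et al. (2025) gives $\tilde O\big(\tau(1+\sqrt{p_{\max}L/\mu})\big)$ rounds and uses every $p_k$. Corollary 2 needs only a bound on $\tau$, and it replaces $p_{\max}=\max_kp_k$ by the average probability $P/m$.

## 3 Examples

We evaluate the theorems, for weakly dependent laws, at three system sizes used by Acar et al. (2021). The entries are consequences of the proofs and involve no simulation.

| $m$ | $P$ | $\tau$ under uniform sampling | Converges for all $\alpha$ | Can diverge |
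|---|---|---|---|---|
| 100 | 1 | 100 | $\tau<100.5$ | $\tau>100.5$ |
| 100 | 10 | 10 | $\tau<15.47$ | $\tau>19.95$ |
| 1000 | 100 | 10 | $\tau<20.03$ | $\tau>20.90$ |

By Theorem 2(a), the original condition $\alpha\ge25L$ is much more robust than its uniform analysis suggests. It covers every weakly dependent law with $\tau\le6m$.

## 4 Conclusion

FedDyn has the correct fixed points under every participation law, but it can be relied on to reach them for all $\alpha$ only while no device is too rare. The tolerated mean waiting time is $m+1/2$ for one device per round, and it approaches $2m/P+1$ in ratio for large, weakly dependent active sets. For $P\ge2$, we have not determined the threshold within the window from $(2-\frac{10}{P+9})\tau_0$ to $(2-\frac1P)\tau_0$. Nonconvex losses, inexact solves and dependence between rounds are outside our analysis.

## Appendix A: Proof

### A.1 Convex Analysis

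Fix a solution and define

$$f_k(x)=\tfrac1\alpha\big(L_k(\theta_*+x)-L_k(\theta_*)-\langle g_k^*,x\rangle\big).$$

Both $f_k$ and its conjugate $f_k^*$ are nonnegative. Replace $\theta,g_k,h$ by $\theta-\theta_*$, $(g_k-g_k^*)/\alpha$ and $h/\alpha$. The identity $h=\frac1M\sum_kg_k$ holds in every round. Put

$$q=\frac PM,\qquad b=1+\frac q2=q\tau_0,\qquad \pi_k=\frac{p_k}P,\qquad r_k=\frac1{p_k\tau_0},\qquad \Lambda=\frac L\alpha .$$

Then $\sum_k\pi_k=1$ and $\pi_kr_k=1/(bM)$.

As in Acar et al. (2021), we define the update that each device would make if it were active:

$$x_k=\operatorname{prox}_{f_k}(\theta+g_k),\qquad \delta_k=\theta-x_k,\qquad \tilde g_k=g_k+\delta_k\in\partial f_k(x_k).$$

A superscript $+$ denotes the next round. In one-round formulas $E$ is conditional on the past, and $\mathcal DZ=E[Z^+-Z]$. With $\bar\delta=\frac1P\sum_{k\in\mathcal P}\delta_k$, active devices set $g_k^+=\tilde g_k$, and

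$$h^+=h+q\bar\delta,\qquad \theta^+=\theta-h-(1+q)\bar\delta .$$

Let $\Gamma_k(v,g)=f_k(v)+f_k^*(g)-\langle g,v\rangle\ge0$ be the Fenchel gap. Set $B_k=\Gamma_k(x_k,g_k)$, $\varphi_k=f_k^*(g_k)$ and $\tilde\varphi_k=f_k^*(\tilde g_k)$. These are finite: initially $\varphi_k=(L_k(\theta_*)-\inf L_k)/\alpha$, and an updated $g_k$ is a subgradient. Since $\Gamma_k(x_k,\tilde g_k)=0$,

$$\langle x_k,\tilde g_k\rangle=f_k(x_k)+\tilde\varphi_k,\qquad \langle x_k,\delta_k\rangle=B_k+\tilde\varphi_k-\varphi_k. \tag{2}$$

We track the quantities

$$D=E\bar\delta=\sum_k\pi_k\delta_k,\qquad Q=\sum_k\pi_k\|\delta_k\|^2,\qquad N=E\|\bar\delta-D\|^2,\qquad S=Q-\|D\|^2-N,$$

$$X=\sum_k\pi_kB_k,\qquad Y=2X+Q,\qquad G=\frac1M\sum_k\big(f_k(x_k)+\varphi_k\big).$$

Here $N$ is the sampling noise, and $S\ge0$ is the expected variance of the models within the active set. Applying (1) to each coordinate of $\delta_k-D$ gives $N\le\varepsilon(Q-\|D\|^2)$, that is,

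$$(1-\varepsilon)N\le\varepsilon S. \tag{3}$$

Finally, let $\gamma=\theta+h$ and $u=\gamma+h/q$, and define

$$W=\|\gamma\|^2-\frac{\|u\|^2}{2\tau_0}+\frac1P\sum_kr_k\|g_k\|^2,\qquad U=W+\frac2P\sum_k\varphi_k,$$

$$J=\frac{\|u\|^2-\|\gamma\|^2}2-\frac1P\sum_k\varphi_k,\qquad \mathcal E=\|\theta\|^2+\frac{\|h\|^2}{q^2}+\frac1P\sum_k\big(\|g_k\|^2+\varphi_k\big).$$

For Algorithm 1, $\mathcal E_0=\Psi_0/\alpha$. The lemmas below hold from any starting state with $h=\frac1M\sum_kg_k$ and $\mathcal E_0<\infty$.

**Lemma 1.** *Under the hypothesis of Theorem 1, there are $c\ge0$ and an adapted process $H\ge0$ such that $V=U+cH$ satisfies $V_0\le C\mathcal E_0$ and*

$$\mathcal DV\le-\eta Y-G. \tag{4}$$

*Inequality (4) remains true, with the same $c$ and $H$, if $U$ and $G$ are defined from any other solution.*

Lemma 1 rests on the next two lemmas, whose proofs close this subsection.

**Lemma 2.** *The following identities hold:*

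$$\mathcal DU=\sum_k\pi_k(r_k-1)\big(2B_k+\|\delta_k\|^2\big)-S-\frac2bG, \tag{5}$$

$$\mathcal DJ=X+Q-\frac12E\|\bar\delta\|^2-\frac{\|h\|^2}q, \tag{6}$$

$$bW=\Big\|\theta+\frac h2\Big\|^2+\sum_k\frac{\|g_k\|^2}{Mp_k}-\frac b{2q}\|h\|^2. \tag{7}$$

*Moreover, $W$ is positive definite in $(\theta,g_1,\dots,g_m)$, and $J\ge-\frac32U$.*

Identity (5) shows that devices with $r_k>1$ add energy and that disagreement among active devices removes it. Of the terms in $Y=2X+\|D\|^2+N+S$, it remains to control the first two.

**Lemma 3.** *Let $\lambda=2q/(1+q)$ and $K_\tau=1+\lambda(\tau-1)$. There is an adapted process $H\ge0$ with $H_0\le C\mathcal E_0$ and*

$$\mathcal DH\le-\frac{2X}{K_\tau}-\frac12\|D\|^2+(1+2q)N. \tag{8}$$

**Proof of Theorem 1, first two parts.** Telescoping (4) gives

$$\sup_tEU_t\le V_0,\qquad \sum_tE[\eta Y_t+G_t]\le V_0. \tag{9}$$

In particular $\sup_tE\|\theta^t\|^2<\infty$. Telescoping (6) and using $J\ge-\frac32U$ gives

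$$\frac1q\sum_tE\|h^t\|^2\le J_0+\Big(\frac32+\frac1\eta\Big)V_0. \tag{10}$$

Hence, almost surely, $h$ and all $\delta_k$ and $\varphi_k$ tend to zero. The nonnegative supermartingale $V$ converges, so $s^t=(\theta^t,g_1^t,\dots,g_m^t)$ is bounded. Since $\tilde g_k\in\partial f_k(x_k)$ and subdifferentials have closed graphs, every cluster point of $s^t$ is a solution.

Uniqueness of the cluster point follows by a quasi-Fejér argument (cf. Combettes & Pesquet, 2015). Put $\|s\|_\circ^2=\|\theta\|^2/b+\frac1P\sum_kr_k\|g_k\|^2$, and let $U_w$ be $U$ defined from the solution $w$. The limits above, applied to $w$, give $U_w=\|s^t-w\|_\circ^2+o(1)$ almost surely. For two solutions $w,w'$, the process $U_w-U_{w'}$ is a difference of convergent supermartingales. So $\langle s^t,w-w'\rangle_\circ$ converges almost surely.

Apply this to finitely many solutions whose affine hull contains all solutions. On one event of probability one, the convergence then holds for all pairs $w,w'$. Taking $w,w'$ to be cluster points gives $\|w-w'\|_\circ=0$.

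For smooth losses, $\|\nabla f_k\|^2\le2\Lambda f_k$, and the descent lemma gives $f_k(\theta)\le2f_k(x_k)+\Lambda\|\delta_k\|^2$. As $r_k\le2$, we have $1/M=b\pi_kr_k\le3\pi_k$. The excess global loss is therefore

$$\frac\alpha m\sum_kf_k(\theta)\le\frac{\alpha M}m(2G+3\Lambda Q).$$

Sum over rounds, and apply (9) and Jensen's inequality. ∎

**Proof of Lemma 1.** The hypothesis gives $\tau\le2\tau_0=2/q+1$. So $K_\tau\le K:=(5+q)/(1+q)$, where $3\le K\le5$ and $K(1+2q)\le9$. By (8),

$$K\,\mathcal DH\le-2X-\|D\|^2+9N=-Y+10N+S .$$

Let $c_\varepsilon=(1-\varepsilon)/(1+9\varepsilon)$. By (3), $c_\varepsilon(10N+S)\le S$. By (5),

$$\mathcal DU\le(\tau/\tau_0-1)Y-S-G .$$

Adding these bounds proves (4) with $c=c_\varepsilon K$. Since $r_k\le2$ and $c\le5$, we have $V_0\le C\mathcal E_0$. The quantities $\delta_k$ and $B_k$ do not depend on the reference solution, so the same $H$ serves for all solutions. ∎

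**Proof of Theorem 2(a).** If $q\tau<1$, then $\tau<\tau_0$ and Theorem 1 applies. Otherwise

$$(1+2q)K_\tau=\frac{(1+2q)(1-q+2q\tau)}{1+q}\le\frac{(1+2q)(3-q)}{1+q}\,q\tau<4q\tau .$$

Smoothness gives $B_k\ge\|\delta_k\|^2/(2\Lambda)$. Thus $N\le\varepsilon Q\le2\varepsilon\Lambda X$ and $Y\le2(1+\Lambda)X$. The hypothesis is $4q\tau\varepsilon\Lambda\le1$, so (8) yields $\mathcal DH\le-c'Y$ for some $c'>0$. By (5), inequality (4) then holds with $\eta=1$ once $c$ is large. The proof of the first part of Theorem 1 used only (4) and Lemma 2. ∎

We now give the deferred proofs.

**Proof of Lemma 2.** We have $\gamma^+=\theta-\bar\delta$ and $u^+=u-h$. Therefore

$$\mathcal D\|\gamma\|^2=-2\langle\theta,h+D\rangle+E\|\bar\delta\|^2-\|h\|^2,\qquad \mathcal D\|u\|^2=-2\langle\theta,h\rangle-2\tau_0\|h\|^2 .$$

Also $\mathcal D\big(\frac1P\sum_k\varphi_k\big)=\sum_k\pi_k(\tilde\varphi_k-\varphi_k)$. By (2), $\langle\theta,D\rangle=X+Q+\sum_k\pi_k(\tilde\varphi_k-\varphi_k)$. These relations give (6).

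Next, expand $\langle x_k,\tilde g_k\rangle=\langle\theta-\delta_k,g_k+\delta_k\rangle$ and use $\pi_kr_k=1/(bM)$:

$$\mathcal D\Big(\frac1P\sum_kr_k\|g_k\|^2\Big)=\frac2b\langle\theta,h\rangle+\sum_k\pi_kr_k\big(2\langle\theta,\delta_k\rangle-\|\delta_k\|^2-2\langle x_k,\tilde g_k\rangle\big).$$

In $\mathcal DW$ the $\|h\|^2$ terms cancel. So do the $\langle\theta,h\rangle$ terms, because $-2+1/\tau_0+2/b=0$. Substituting $\theta=x_k+\delta_k$ gives

$$\mathcal DW=\sum_k\pi_k\Big[(r_k-1)\big(2\langle x_k,\delta_k\rangle+\|\delta_k\|^2\big)-2r_k\langle x_k,\tilde g_k\rangle\Big]-S .$$

Inserting (2) and adding $2\sum_k\pi_k(\tilde\varphi_k-\varphi_k)$ gives (5).

Expanding $\|u\|^2$ gives (7). Write $\Sigma=\sum_k\|g_k\|^2/(Mp_k)$. By Cauchy–Schwarz, $\|h\|^2\le q\Sigma$. Since $b\le3/2$, we get $bW\ge\|\theta+h/2\|^2+\Sigma/4$. So $W$ is positive definite and $\|\gamma\|^2\le2bW\le3W$. It follows that $J\ge-\frac32U$. ∎

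**Proof of Lemma 3.** We compare each device's model with a moving average of its own past models. This is a multiplier argument in the sense of Zames & Falb (1968), adapted to devices that update at different random times.

Let $\kappa=(1-q)^2/(4q)$. The choice of $\lambda$ gives

$$q\le\lambda\le1,\qquad \lambda(1+\kappa)=\frac q\lambda=\frac{1+q}2,\qquad \frac{1-\lambda}\lambda=\frac{1-q}{2q},\qquad \frac{2-\lambda}\lambda=\frac1q. \tag{11}$$

Define the averages

$$v_k^+=(1-\lambda)v_k+\lambda x_k,\qquad z_k^+=(1-\lambda)z_k+\lambda(\delta_k-D),$$

$$\omega^+=(1-\lambda)\omega+\lambda\bar\delta,\qquad \xi^+=(1-\lambda)\xi+\lambda(\bar\delta-D).$$

Start them from $v_k=z_k=0$ and $\omega=\xi=-(\theta+h/\lambda)/(1+\kappa)$. In every round $\sum_k\pi_kz_k=0$, and

$$v_k=\theta-z_k+\xi+h/\lambda+\kappa\omega. \tag{12}$$

Indeed, (12) holds initially. In the increment of its right side, the coefficient of $\bar\delta$ is $-(1+q)+\lambda+q/\lambda+\lambda\kappa=0$. The remainder is $\lambda(-\delta_k+z_k-\xi-h/\lambda-\kappa\omega)=\lambda(x_k-v_k)$, as required.

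Put $e_k=\delta_k-D$. From (12),

$$\sum_k\pi_k\langle\delta_k,x_k-v_k\rangle=-\sum_k\pi_k\langle e_k,e_k-z_k\rangle-\|D\|^2-\langle D,\xi+h/\lambda+\kappa\omega\rangle. \tag{13}$$

With $\rho_k=p_k+\lambda(1-p_k)$, define

$$H=\sum_k\frac{2\pi_k}{\rho_k}\Gamma_k(v_k,g_k)+\frac1\lambda\sum_k\pi_k\|z_k\|^2+\frac{\|h\|^2}{q\lambda}+\frac{1-q}{2\lambda^2}\|\omega\|^2+\frac{2q}{\lambda^2}\|\xi\|^2 .$$

The bound $H_0\le C\mathcal E_0$ follows from $\pi_k/\rho_k\le1/P$, $\Gamma_k(0,g_k)=\varphi_k$ and (11).

Consider the first term of $H$. The point $v_k^+$ does not depend on the current active set. Convexity of $\Gamma_k$ in its first argument and $\Gamma_k(x_k,\tilde g_k)=0$ give

$$E\,\Gamma_k(v_k^+,g_k^+)\le(1-\rho_k)\Gamma_k(v_k,g_k)+(\rho_k-\lambda)\Gamma_k(v_k,\tilde g_k)+(\rho_k-p_k)B_k .$$

By the definition of the gap, $\Gamma_k(v_k,\tilde g_k)+B_k-\Gamma_k(v_k,g_k)=\langle\delta_k,x_k-v_k\rangle$. Since $p_k/\rho_k\ge1/K_\tau$, the drift of the first term is at most

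$$2\sum_k\pi_k\langle\delta_k,x_k-v_k\rangle-\frac{2X}{K_\tau}.$$

For the other four terms, expand the squares and use (11):

$$\begin{aligned}
\tfrac1\lambda\,\mathcal D\|z_k\|^2&\le2\langle e_k,e_k-z_k\rangle,\\
\tfrac1{q\lambda}\,\mathcal D\|h\|^2&=\tfrac2\lambda\langle D,h\rangle+\tfrac{1+q}2E\|\bar\delta\|^2,\\
\tfrac{1-q}{2\lambda^2}\,\mathcal D\|\omega\|^2&\le2\kappa\langle D,\omega\rangle+\tfrac{1-q}2E\|\bar\delta\|^2,\\
\tfrac{2q}{\lambda^2}\,\mathcal D\|\xi\|^2&=-2\|\xi\|^2+2qN .
\end{aligned}$$

Add these bounds, and use (13) and $E\|\bar\delta\|^2=\|D\|^2+N$:

$$\mathcal DH\le-\frac{2X}{K_\tau}-\|D\|^2-2\langle D,\xi\rangle-2\|\xi\|^2+(1+2q)N .$$

The three middle terms equal $-\frac12\|D\|^2-\frac12\|D+2\xi\|^2$, which proves (8). ∎

### A.2 Strongly Convex Analysis

**Proof of Theorem 1, third part.** Strong convexity gives $f_k(x)\ge\mu\|x\|^2/(2\alpha)$. Smoothness gives $\varphi_k\ge\|g_k\|^2/(2\Lambda)$. Using $\theta=x_k+\delta_k$ and $1/M\le3\pi_k$, we obtain

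$$\|\theta\|^2\le\frac Mm\Big(\frac{4\alpha}\mu G+6Q\Big),\qquad \frac1P\sum_k\big(\|g_k\|^2+\varphi_k\big)\le\frac{1+2\Lambda}q\,G .$$

Both $V_0$ and $J_0$ are at most $C\mathcal E_0$, and $M/m\le1/q$. Hence (9) and (10) give

$$\sum_{t\ge0}E\mathcal E_t\le\mathcal T\mathcal E_0 .$$

This bound holds from every starting state, and $\mathcal E$ does not involve the auxiliary averages. By the Markov property, $R_t=\sum_{j\ge t}E\mathcal E_j$ satisfies $R_t\le\mathcal T\,E\mathcal E_t$. Therefore

$$R_{t+1}=R_t-E\mathcal E_t\le(1-1/\mathcal T)R_t .$$

It follows that $E\|\theta^T\|^2\le R_T\le\mathcal Te^{-T/\mathcal T}\mathcal E_0$. ∎

### A.3 Divergence Analysis

In both constructions the solution is zero. Devices with zero loss have $g_k=\delta_k=0$ in every round.

**Proof of Theorem 2(b).** Drop the index of the rare device. The state is $s=(\theta,g)\in\mathbb R^2$, and

$$h=\frac gM,\qquad \delta=\frac{\Lambda\theta-g}{1+\Lambda},\qquad B=\frac{\delta^2}{2\Lambda},\qquad \varphi=\frac{g^2}{2\Lambda},\qquad f(x)=\tilde\varphi,\qquad E\bar\delta^2=\frac{\pi\delta^2}P .$$

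Consider the quadratic form

$$Z=U+\frac{2r}P\varphi-\frac{2P}{\Lambda b}J .$$

By (5) and (6), the terms in $\mathcal DZ$ that are not multiples of $\delta^2$ are

$$-\frac2{bM}(\tilde\varphi+\varphi)+\frac2{bM}(\tilde\varphi-\varphi)+\frac{2M}{\Lambda b}h^2=0 .$$

So $\mathcal DZ=\pi\chi\delta^2$, where

$$\begin{aligned}
\chi&=(r-1)\Big(1+\frac1\Lambda\Big)-\Big(1-\frac1P\Big)-\frac{2P}{\Lambda b}\Big(1+\frac1{2\Lambda}-\frac1{2P}\Big)\\
&>\Big(1+\frac1\Lambda\Big)\Big(r-2+\frac1P-\frac{2P}{\Lambda b}\Big).
\end{aligned}$$

The last factor equals $(\tau-\tau_c-2M/\Lambda)/\tau_0\ge0$. Thus $\chi>0$. Also $Z_0=|\theta^0|^2/b>0$.

With probability $1-p>0$ the device is absent. In that case $\theta^+=\theta-h$ and $\delta^+=\delta-\Lambda h/(1+\Lambda)$. Each of the pairs $(\delta,h)$ and $(\theta,h)$ determines $s$ linearly. Hence there is $c_1>0$ with

$$E[\delta_t^2+\delta_{t+1}^2]\ge c_1E\|s^t\|^2,\qquad E\big[|\theta^t|^2+|\theta^{t+1}|^2\big]\ge c_1E\|s^t\|^2 .$$

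The form $Z$ is bounded above by a multiple of $\|s\|^2$. So the first inequality gives $EZ_{t+2}\ge(1+c_2)EZ_t$ for some $c_2>0$, and $E\|s^{2t}\|^2$ grows exponentially. The second inequality transfers this growth to $\theta$. ∎

For Theorem 3 we spread the energy over many rare devices, so that its relative fluctuations become small. Let $n>3r/(r-2)$ be a power of two, and let $\Omega$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$. Choose rationally independent $\sigma_1,\dots,\sigma_n>0$ with $\sum_j\sigma_j^2=n$. The columns $a_1,\dots,a_n$ of $A=\operatorname{diag}(\sigma)\Omega$ are linearly independent unit vectors.

For $s=(\theta,y)\in\mathbb R^{2n}\setminus\{0\}$, define

$$\mathcal As=(-Ay,\,A^\top\theta),\qquad R(s)=\Big(1-\frac2r\Big)\frac{\|A^\top\theta\|^2}{\|s\|^2}-\frac{2\sum_ky_k^2\langle a_k,\theta\rangle^2}{\|s\|^4}.$$

**Lemma 4.** *There are $c_0>0$ and a smooth function $\psi$, homogeneous of degree zero, such that $R(s)+\langle\nabla\psi(s),\mathcal As\rangle\ge c_0$ for all $s\ne0$.*

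**Proof of Theorem 3.** We use a perturbed Lyapunov function in the manner of Blankenship & Papanicolaou (1978). Number the $n$ rare devices $1,\dots,n$ and let $p$ be their common probability. Give device $k\le n$ the loss $\frac L2\langle a_k,\theta\rangle^2$, and give the others the zero loss.

Put $\iota^2=1/(Mp)=rb/P$. Each $g_k$ stays parallel to $a_k$, so we may write $g_k=y_ka_k/\iota$. Then

$$h=p\iota Ay,\qquad \delta_k=\frac{\Lambda\langle a_k,\theta\rangle-y_k/\iota}{1+\Lambda}\,a_k .$$

First take $\Lambda=\infty$, so that $f_k$ is the indicator of $a_k^\perp$. If $I_k$ indicates that device $k$ is active, then

$$y_k^+-y_k=\iota I_k\langle a_k,\theta\rangle,\qquad \theta^+-\theta=-p\iota Ay-\frac{1+q}P\sum_{k\le n}I_k\langle a_k,\theta\rangle a_k .$$

By homogeneity, assume $\|s\|=1$. We take $\iota$ small, and all implicit constants depend only on $r$ and the fixed objects $A$ and $\psi$. Let $\nu=p+\sum_{k\le n}I_k$. Then $\nu\le n+1$ and $E\nu=O(p)$. The recursion gives

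$$s^+-s=O(\iota\nu),\qquad \mathcal Ds=p\iota\,\mathcal As+O(p\iota^2). \tag{14}$$

Let $w=bW$. By (7) and $p\le q$, the form $w$ equals $\|s\|^2$ plus a quadratic form of norm $O(p\iota)$. Hence

$$w^+-w=2\iota\sum_{k\le n}(I_k-p)\,y_k\langle a_k,\theta\rangle+O(\iota^2\nu).$$

Weak dependence now gives

$$E(w^+-w)^2\le4p\iota^2\sum_ky_k^2\langle a_k,\theta\rangle^2+O(p\iota^3).$$

In this example $B_k=\varphi_k=f_k(x_k)=0$. So (5) and $S\le Q$ give

$$\mathcal Dw\ge b(r-2)Q=p\iota^2(1-2/r)\|A^\top\theta\|^2 .$$

A second-order expansion of the logarithm yields $\mathcal D\log w\ge p\iota^2(R(s)-O(\iota))$. By (14), $\mathcal D\psi=p\iota\langle\nabla\psi,\mathcal As\rangle+O(p\iota^2)$. Therefore $F=\log w+\iota\psi$ satisfies

$$\mathcal DF\ge p\iota^2\big(c_0-O(\iota)\big).$$

Choose $P_0$ so that, for $P\ge P_0$, this is at least $p\iota^2c_0/2$ and $\|s^+-s\|\le1/4$.

Now fix the law and keep the function $F$. There are finitely many update matrices, and each converges as $\Lambda\to\infty$. By compactness of the unit sphere and homogeneity, for all large finite $\Lambda$ the state never vanishes, $F$ has bounded increments, and $\mathcal DF\ge p\iota^2c_0/4$.

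The strong law for bounded martingale differences gives $\liminf_tF(s^t)/t>0$ almost surely. Since $F=2\log\|s\|+O(1)$, the state grows exponentially. An active device sets $y_k^+=\frac\Lambda{1+\Lambda}(y_k+\iota\langle a_k,\theta\rangle)$, so $|y_k^t|\le\iota\sum_{j<t}\|\theta^j\|$. Hence $\limsup_t\|\theta^t\|^{1/t}>1$. ∎

**Proof of Lemma 4.** Let $\|s\|=1$. Along the flow $e^{t\mathcal A}s$,

$$\theta_j=\beta_j\cos(\sigma_jt+\phi_j),\qquad (\Omega y)_j=\beta_j\sin(\sigma_jt+\phi_j),\qquad \sum_j\beta_j^2=1 .$$

Thus $R$ is a trigonometric polynomial in the phases, of degree at most four and with bounded coefficients. By rational independence, its average over $t\in[0,T]$ converges, uniformly in $s$, to its mean over independent uniform phases.

Put $\bar\sigma^2=\sum_j\sigma_j^2\beta_j^2\ge\min_j\sigma_j^2$. Under independent phases, $y_k$ and $\langle a_k,\theta\rangle$ have second moments $1/(2n)$ and $\bar\sigma^2/(2n)$. Each is a sum of independent centered variables of kurtosis $3/2$. Its fourth moment is therefore at most three times its squared second moment. By Cauchy–Schwarz, the mean of $y_k^2\langle a_k,\theta\rangle^2$ is at most $3\bar\sigma^2/(4n^2)$. So the mean of $R$ is at least

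$$\frac{\bar\sigma^2}2\Big(1-\frac2r-\frac3n\Big)>0 .$$

Choose $T$ and $c_0>0$ such that $\frac1T\int_0^TR(e^{t\mathcal A}s)\,dt\ge c_0$ for all $s\ne0$, and set

$$\psi(s)=\int_0^T\Big(1-\frac tT\Big)R(e^{t\mathcal A}s)\,dt .$$

Integration by parts gives $\langle\nabla\psi(s),\mathcal As\rangle=-R(s)+\frac1T\int_0^TR(e^{t\mathcal A}s)\,dt$, which proves the lemma. ∎
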